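# The step size threshold of an inertial forward-backward algorithm for convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial forward-backward algorithm of Attouch, Peypouquet and Redont. It minimizes a convex function on a Hilbert space, given as the sum of a nonsmooth convex function and a possibly nonconvex function with Lipschitz gradient. We replace their step size hypothesis by a condition that is necessary and sufficient for the values to tend to the infimum on all such problems, in all Hilbert spaces. Under this condition, the last iterate satisfies an $O(1/k)$ estimate against every comparison point. If minimizers exist, the rate is $o(1/k)$, and the iterates converge weakly in the four cases of the original theorem. We compute the threshold exactly when the momentum is at most $1/19$, and within a factor $5/4$ otherwise. As the momentum tends to $1$, the optimal step size bound is asymptotically four times the original one.

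**Key words:** inertial forward-backward algorithm, convex minimization, step size, last-iterate rate

**MSC2020:** 90C25, 49M37, 65K05

## Introduction

Inertial terms are added to splitting methods in the hope of taking longer steps at no extra cost. This paper asks how long those steps can be for one such method, and how fast the method then converges.

Let $H$ be a real Hilbert space and let $\Theta=\Phi+\Psi$ be convex. Here $\Phi$ is proper, lower semicontinuous and convex, and $\Psi$ has an $L$-Lipschitz gradient but need not be convex. By discretizing the system with Hessian-driven damping of [2], Attouch, Peypouquet and Redont [3] obtained the algorithm

$$
\text{(IFB)}\qquad
\begin{cases}
0\in \dfrac{u_{k+1}-u_k}{\lambda}+\partial\Phi(u_{k+1})+au_k-by_k,\\[2mm]
0=\dfrac{y_{k+1}-y_k}{\lambda}+\nabla\Psi(u_{k+1})-au_{k+1}+by_{k+1},
\end{cases}
$$

with $a,b,\lambda>0$. Their main result [3, Theorem 1] assumes that $\Theta$ is bounded from below and that

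$$
\lambda<\min\Big\{\frac1a,\ \frac{2(a+b)}{bL}\Big\}.\tag{1}
$$

It asserts that $\Theta(u_k)\to\inf\Theta$ and that, if minimizers exist, $(u_k)$ converges weakly under any one of four additional conditions. No rate is given.

The natural parameters of the method are

$$
\beta=\frac{1-\lambda a}{1+\lambda b},\qquad \rho=\frac1{1+\lambda b},\qquad \sigma=\frac{\lambda^2bL}{1+\lambda b}.\tag{2}
$$

We call $\beta$ the momentum. Condition (1) says that $\beta>0$ and $\sigma<2(1-\beta)$. We prove that the right condition is $\sigma<\sigma^*(\beta,\rho)$, for a threshold $\sigma^*$.

- Below the threshold, all the conclusions of [3, Theorem 1] hold, with no lower bound on $\Theta$. The last iterate satisfies an $O(1/k)$ estimate, and the rate is $o(1/k)$ if minimizers exist.
- At or above the threshold, there is a problem, possibly infinite-dimensional, on which $\Theta(u_k)$ is constant and larger than $\inf\Theta$.
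- We have $\sigma^*=2(1+\beta)$ for $-1<\beta\le1/19$, and $\sigma^*\sim8(1-\beta)$ as $\beta\to1$. For all parameters, an explicit formula gives $\sigma^*$ within a factor $5/4$.

We know of no earlier improvement of (1), nor of an earlier rate for (IFB) in this setting. The closest work concerns the case $\Phi=0$, where (IFB) is the heavy ball method with momentum $\beta$ and step $\sigma/L$. For convex $\Psi$ and $\sigma<2(1-\beta)$, an $O(1/k)$ rate is proved in [5] for averages of the iterates, and in [17] for the last iterate under coercivity. See [16] for a different proximal version. Larger parameter regions are certified numerically in [19]. For strongly convex $\Psi$, planar cycles are constructed in [6], an exact spectral criterion for linear convergence is given in [14] and extended in [15], and the constant $8$ appears in the optimal rate found in [9].

The exact criteria of [14, 15] rest on the interpolation conditions for a single smooth convex function. We know of no such conditions for the present class, in which $\Phi$ and $\Phi+\Psi$ are convex and only $\Psi$ is smooth. We therefore use a compactness argument on the functions themselves. The nonsmooth term does affect the answer: a constraint can make (IFB) cycle at parameters for which the heavy ball method converges on every smooth strongly convex function (Section 3.4).

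Several ingredients are borrowed. The estimates in Lemmas 3 and 4 and the final weak convergence argument adapt [3]; Lemma 4 also uses the extrapolated variable of [5]. Superposing time shifts of a trajectory is a device from robust control [12], and related constructions appear in [6, 10]. The continuation in Proposition 8 follows the homotopy idea of [11]. The cycles in Section 3.2 are those of [6].

Section 1 fixes the hypotheses and comments on the step size. Section 2 states the two main theorems and proves the first. Section 3 proves the second, which estimates the threshold. Section 4 treats strong convergence and the optimality of the rate.

## 1. Standing hypotheses

**Hypothesis H:**

- $\mathbf H_\Phi$: $\Phi:H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex.
- $\mathbf H_\Psi$: $\Psi:H\to\mathbb R$ is differentiable and $\nabla\Psi$ is $L$-Lipschitz, with $L>0$.
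- $\mathbf H_\Theta$: $\Theta=\Phi+\Psi$ is convex.

We write $\mathcal S=\operatorname{Argmin}\Theta$. By (2), $0<\rho<1$ and $\beta<\rho$. We also assume throughout that $\beta>-1$. Nothing is lost by this. For $\Phi=0$ and $\Psi(x)=Lx^2/2$ on $\mathbb R$, the recursion (7) below has characteristic polynomial $z^2-(1+\beta-\sigma)z+\beta$. If $\beta\le-1$, this polynomial has a root smaller than $-1$, so the method diverges for some initial points.

Our explicit sufficient condition is $\sigma<\sigma_-(\beta)$, where

$$
\sigma_-(\beta)=
\begin{cases}
2(1+\beta) & \text{if } -1<\beta\le \frac1{19},\\[1mm]
2(1-\beta)(1+\beta)^2 & \text{if } \frac1{19}<\beta\le\frac12,\\[1mm]
\dfrac{24(1-\beta)}{8-5\beta} & \text{if } \frac12<\beta<1.
\end{cases}\tag{3}
$$

Since $\sigma/(1-\beta)=\lambda bL/(a+b)$, this condition reads

$$
\lambda<\frac{\sigma_-(\beta)}{1-\beta}\cdot\frac{a+b}{bL}.
$$

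Thus the restriction $\lambda<1/a$ in (1) disappears. Where that restriction holds, the constant $2$ is replaced by a larger one, which tends to $8$ as $\beta\to1$.

For instance, if $a=b=L/100$, then (1) requires $\lambda<4/L$, whereas $\lambda=11/L$ is now admissible. If $a=b\ge L/4$, then (1) requires $\lambda<1/a$, whereas Theorems 1 and 2 show that the admissible steps are exactly those with $\lambda<2/\sqrt{aL}$.

## 2. Asymptotic analysis of the algorithm

For $k\ge1$, the algorithm provides the subgradient

$$
v_k=\nabla\Psi(u_k)-\frac{u_k-u_{k-1}}\lambda-au_{k-1}+by_{k-1}\in\partial\Theta(u_k).
$$

**Theorem 1.** *There is a number $\sigma^*=\sigma^*(\beta,\rho)\in(0,+\infty)$ with the following two properties.*

**A.** *Let Hypothesis* **H** *hold and let $\sigma<\sigma^*$. There is a constant $C$, depending only on $(\beta,\rho,\sigma)$, such that every sequence generated by* (IFB) *satisfies*

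$$
\Theta(u_{k+1})-\Theta(q)\le\frac{C}{\lambda k}\Big(\|u_1-q\|^2+\|u_1-u_0\|^2+\lambda^2\|v_1\|^2\Big)\tag{4}
$$

*for all $q\in H$ and $k\ge1$. In particular, $\Theta(u_k)\to\inf\Theta\in[-\infty,+\infty)$, and $\|u_k\|\to+\infty$ if $\mathcal S=\emptyset$. If $\mathcal S\ne\emptyset$, then $(u_k)$ is bounded,*

$$
\Theta(u_k)-\min\Theta=o(1/k)\qquad\text{and}\qquad\sum_{k\ge1}k\big(\|u_k-u_{k-1}\|^2+\|v_k\|^2\big)<+\infty.\tag{5}
$$

*Moreover, $(u_k)$ then converges weakly to a point of $\mathcal S$ in each of the following cases:*

i) *$\mathcal S$ is a singleton;*

ii) *$\Phi$ is differentiable and $\nabla\Phi$ is weak-to-weak sequentially continuous;*

iii) *$\nabla\Psi$ is weak-to-weak sequentially continuous;*

iv) *$\Psi$ is convex.*

**B.** *Let $\sigma\ge\sigma^*$. There are a separable Hilbert space, functions $\Phi,\Psi$ satisfying Hypothesis* **H** *with $\inf\Theta>-\infty$, and an initial point for which $\Theta(u_k)$ is constant and strictly larger than $\inf\Theta$.*

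To locate the threshold, let $c_K=\cos(2\pi/K)$ and define

$$
\sigma_K(\beta)=\frac{(1-c_K)(1+\beta^2-2\beta c_K)}{\beta-c_K},\qquad
\sigma_+(\beta)=\min\{\sigma_K(\beta):K\ge2,\ c_K<\beta\}.\tag{6}
$$

**Theorem 2.** *We have*

$$
\sigma_-(\beta)\le\sigma^*(\beta,\rho)\le\sigma_+(\beta)\le\tfrac54\,\sigma_-(\beta).
$$

*Moreover, $\sigma^*=2(1+\beta)$ if $\beta\le1/19$, and $\sigma^*/(1-\beta)\to8$ as $\beta\to1$, uniformly in $\rho\in(\beta,1)$. For $\sigma\ge\sigma_+$, the example in Theorem 1.B can be chosen periodic, with $H=\mathbb R^2$, $\Phi=0$ and $\Psi$ convex.*

The proof of Theorem 1 goes as follows. We define $\sigma^*$ as the first value at which the algorithm can keep moving without changing the value of $\Theta$. Below $\sigma^*$, a compactness argument gives an energy inequality with a remainder at the final time. A continuation argument removes that remainder. Combining the result with a Liapunov-type sequence then gives the rates and the convergence of the iterates.

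### 2.1. Reformulation and one-step estimates

Set

$$
\theta=1-\rho,\qquad \phi=\lambda\Phi,\qquad f=\theta\lambda\Psi,\qquad F=\theta\phi+f=\theta\lambda\Theta,\qquad \xi_k=u_k-u_{k-1}.
$$

Then $\nabla f$ is $\sigma$-Lipschitz. Define $g_{k+1}$ by $\lambda by_k=\xi_{k+1}+g_{k+1}+\lambda au_k$. The first line of (IFB) says that $g_{k+1}\in\partial\phi(u_{k+1})$. After elimination of $y$, the second line says that, for $k\ge1$,

$$
u_{k+1}+g_{k+1}=w_k,\qquad\text{where}\quad w_k=u_k+\beta\xi_k+\rho g_k-\nabla f(u_k).\tag{7}
$$

Thus $u_{k+1}=\operatorname{prox}_\phi(w_k)$ and $g_{k+1}=(I-\operatorname{prox}_\phi)(w_k)$.

Fix $\beta$ and $\rho$. A *$\sigma$-problem* is a pair $(\phi,f)$ on some real Hilbert space such that $\phi$ is proper, lower semicontinuous and convex, $\nabla f$ is $\sigma$-Lipschitz, and $F=\theta\phi+f$ is convex. An *orbit* is a sequence $(u_k,\xi_k,g_k)_{k\ge0}$ with $g_k\in\partial\phi(u_k)$, $\xi_{k+1}=u_{k+1}-u_k$ and (7) for all $k\ge0$.

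Every triple with $g_0\in\partial\phi(u_0)$ starts a unique orbit, and every tail of an orbit is an orbit. An (IFB) sequence, read from index $1$, gives an orbit. Conversely, an orbit gives an (IFB) sequence through the formula for $y_k$ above.

Along an orbit we write

$$
F_k=F(u_k),\qquad \eta_{k+1}=g_{k+1}-g_k,\qquad p_k=\theta g_k+\nabla f(u_k),
$$

$$
r_k=\|\xi_k\|^2+\|p_k\|^2,\qquad R_N=\sum_{k=0}^{N-1}r_k,\qquad B_k(x)=\phi(x)-\phi(u_k)-\langle g_k,x-u_k\rangle\ge0.
$$

The vector $p_k$ corresponds to $\theta\lambda v_k$, and (7) becomes

$$
\xi_{k+1}+\eta_{k+1}=\beta\xi_k-p_k.\tag{8}
$$

For $x\in\operatorname{dom}\phi$, the Lipschitz continuity of $\nabla f$ gives

$$
\big|F(x)-F_k-\langle p_k,x-u_k\rangle-\theta B_k(x)\big|\le\tfrac\sigma2\|x-u_k\|^2.\tag{9}
$$

Since $F$ is convex and $B_k\ge0$, it follows that $p_k\in\partial F(u_k)$.

In what follows, $C$ and $c$ denote positive constants that depend only on $(\beta,\rho,\sigma)$ and may change from line to line.

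**Lemma 3.** *Every orbit of a $\sigma$-problem satisfies*

$$
\|\xi_{k+1}\|^2+\|\eta_{k+1}\|^2\le2r_k,\qquad r_{k+1}\le Cr_k,\qquad |F_{k+1}-F_k|\le Cr_k,\tag{10}
$$

$$
R_{N+1}\le C\Big(r_0+\sum_{k=1}^N\|\xi_k\|^2\Big),\tag{11}
$$

*and, for $0<t\le1$,*

$$
F(u_k+t\xi_{k+1})\le F_k+\tfrac{t|\beta|}2\big(\|\xi_k\|^2-\|\xi_{k+1}\|^2\big)-t\big(1-|\beta|-\tfrac{\sigma t}2\big)\|\xi_{k+1}\|^2.\tag{12}
$$

*Proof.* Monotonicity of $\partial\phi$ gives $\langle\xi_{k+1},\eta_{k+1}\rangle\ge0$, so the first inequality in (10) follows from (8). Also by (8),

$$
p_{k+1}=\rho p_k+\theta(\beta\xi_k-\xi_{k+1})+\nabla f(u_{k+1})-\nabla f(u_k).
$$

Convexity of the squared norm then yields

$$
\|p_{k+1}\|^2\le\rho\|p_k\|^2+C\big(\|\xi_k\|^2+\|\xi_{k+1}\|^2\big).
$$

This gives $r_{k+1}\le Cr_k$ and, by summation, (11). The bound on $F_{k+1}-F_k$ follows from $\langle p_k,\xi_{k+1}\rangle\le F_{k+1}-F_k\le\langle p_{k+1},\xi_{k+1}\rangle$.

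Finally, $\phi(u_k+t\xi_{k+1})\le\phi(u_k)+t\langle g_{k+1},\xi_{k+1}\rangle$. Together with the descent lemma for $f$, this gives

$$
F(u_k+t\xi_{k+1})\le F_k+t\langle p_k+\theta\eta_{k+1},\xi_{k+1}\rangle+\tfrac{\sigma t^2}2\|\xi_{k+1}\|^2.
$$

Here $p_k+\theta\eta_{k+1}=\beta\xi_k-\xi_{k+1}-\rho\eta_{k+1}$. Monotonicity and Young's inequality give (12). ∎

### 2.2. A Liapunov-type sequence and stalled orbits

For $q\in\operatorname{dom}\phi$, define

$$
V_k(q)=\frac{\|(1-\beta)(u_k-q)+\beta\xi_k\|^2}{2(1-\beta)}+B_k(q)\ge0.
$$

**Lemma 4.** *Every orbit of a $\sigma$-problem satisfies*

$$
V_{k+1}(q)+F_k-F(q)\le V_k(q)+Cr_k,\tag{13}
$$

$$
V_k(q)\le C\big(\|u_k-q\|^2+r_k\big)+\theta^{-1}\big(F(q)-F_k\big).\tag{14}
$$

*Proof.* From $k$ to $k+1$, the first term of $V_k(q)$ changes by

$$
\langle\xi_{k+1}-\beta\xi_k,u_k-q\rangle+\frac{\|\xi_{k+1}\|^2-\beta^2\|\xi_k\|^2}{2(1-\beta)}.
$$

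The second term changes by $\langle\eta_{k+1},u_k-q\rangle+B_{k+1}(u_k)$, and $B_{k+1}(u_k)\le\langle\eta_{k+1},\xi_{k+1}\rangle$. By (8) and (10), the total change is at most

$$
\langle p_k,q-u_k\rangle+Cr_k\le F(q)-F_k+Cr_k.
$$

This proves (13). Inequality (14) follows from (9). ∎

We call an orbit *stalled* if $(F_k)$ is constant and $(r_k)$ is a positive constant.

**Lemma 5.** *Suppose that an orbit has $r_k=r_0>0$ and $F_k=F_0+\gamma k$ for all $k$, with $\gamma\ge0$. Then it is stalled, and $-\infty<\inf F<F_0$.*

*Proof.* Summing (13), we find

$$
N(F_0-F(q))+\tfrac12\gamma N(N-1)\le V_0(q)+CNr_0.
$$

Letting $N\to\infty$ gives $\gamma=0$ and $F(q)\ge F_0-Cr_0$ for every $q$. If $F_0=\inf F$, then (12) with a small $t$ gives $\sum\|\xi_k\|^2<\infty$. This contradicts (11). ∎

Two operations on problems will be used. First, multiplying the inner product, $\phi$ and $f$ by one positive constant preserves $\sigma$-problems and their orbits. It multiplies $r_k$ and $F_k$ by that constant. Second, the functions $\sum_i\phi(x_i)$ and $\sum_if(x_i)$ form a $\sigma$-problem on $H^N$. Any $N$ orbits of $(\phi,f)$ form an orbit of this problem, and their quantities $r_k$ and $F_k$ add up.

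We also need to pass to the limit.

**Lemma 6.** *Let $s_n\to\sigma>0$. For each $n$, take an orbit of an $s_n$-problem, and suppose that $r_k^n\to\bar r_k$ and $F^n_k-F^n_0\to\bar F_k$ for every $k$, with finite limits. Then some $\sigma$-problem on a separable Hilbert space has an orbit with $r_k=\bar r_k$ and $F_k-F_0=\bar F_k$ for all $k$.*

*Proof.* Translate so that $u_0^n=0$. Replace $\phi^n$, $f^n$ and $g^n_k$ by

$$
\phi^n-\phi^n(0)-\langle g_0^n,\cdot\rangle,\qquad f^n-f^n(0)+\theta\langle g_0^n,\cdot\rangle,\qquad g_k^n-g_0^n.
$$

This preserves (8), $r_k^n$ and $F^n_k-F^n_0$. Now $\phi^n\ge0=\phi^n(0)$, $f^n(0)=0$, and $\nabla f^n(0)=p_0^n$ is bounded in $n$. By (10), for each $k$ the vectors $u_k^n,\xi_k^n,g_k^n$ are bounded in $n$. So are the values $\phi^n(u_k^n)\in[0,\langle g_k^n,u_k^n\rangle]$.

Let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and let $\mathcal H$ be the ultraproduct of the underlying spaces [8]. This is the Hilbert space of classes $[x^n]$ of bounded sequences, with inner product $\lim_{\mathcal U}\langle x^n,y^n\rangle$. Define

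$$
f([x^n])=\lim_{\mathcal U}f^n(x^n),\qquad
\phi_0(x)=\inf\Big\{\lim_{\mathcal U}\phi^n(x^n):[x^n]=x\Big\}\in[0,+\infty].
$$

The $f^n$ are uniformly Lipschitz on bounded sets, so $f$ is well defined. Their first-order Taylor bounds pass to the limit. Hence $f$ is differentiable, with $\sigma$-Lipschitz gradient $\nabla f([x^n])=[\nabla f^n(x^n)]$.

Taking convex combinations of representatives shows that $\phi_0$ and $\theta\phi_0+f$ are convex. Let $\phi$ be the lower semicontinuous envelope of $\phi_0$. As $f$ is continuous, $\theta\phi+f$ is the envelope of $\theta\phi_0+f$, and is therefore convex.

Put $u_k=[u_k^n]$, $\xi_k=[\xi_k^n]$, $g_k=[g_k^n]$ and $\alpha_k=\lim_{\mathcal U}\phi^n(u_k^n)$. The subgradient inequalities give $\phi\ge\alpha_k+\langle g_k,\cdot-u_k\rangle$, while $\phi(u_k)\le\alpha_k$ by definition. Thus $\phi(u_k)=\alpha_k$ and $g_k\in\partial\phi(u_k)$. Relation (7) passes to the limit, so we have the required orbit. Finally, restrict $\phi$ and $f$ to the closed span of all the vectors $u_k,\xi_k,g_k,\nabla f(u_k)$. ∎

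We now define the threshold:

$$
\sigma^*(\beta,\rho)=\inf\{s>0:\text{some $s$-problem has a stalled orbit}\}.\tag{15}
$$

Propositions 10 and 11, whose proofs do not use Sections 2.3 and 2.4, show that $0<\sigma^*<+\infty$. Rescaling stalled orbits so that $r_k=1$ and applying Lemma 6, we see that the infimum is attained on a separable space.

### 2.3. The energy inequality

Throughout this subsection, $\sigma<\sigma^*$.

**Proposition 7.** *There is $M\ge1$ such that, for every orbit of every $\sigma$-problem and every $N\ge1$,*

$$
F_N+\tfrac1MR_N\le F_0+M(r_0+r_N).\tag{16}
$$

*Proof.* Suppose not. For each $n$, choose a problem, an orbit and an integer $N=N_n$ that violate (16) with $M=n$. We omit the index $n$.

We have $R_N>0$, since otherwise the orbit is constant by (10). Rescale so that $R_N=1$. Then $|F_N-F_0|\le C$ by (10), and the failure of (16) gives

$$
r_0+r_N\le\frac{C+1}n,\qquad F_N-F_0>-\frac1n.
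$$

Along a subsequence, $F_N-F_0\to\gamma\ge0$.

Consider the orbit on $H^N$ formed by the first $N$ tails, so that $\mathbf u_k=(u_k,\dots,u_{k+N-1})$. It satisfies

$$
\mathbf r_0=1,\qquad \mathbf r_{k+1}-\mathbf r_k=r_{N+k}-r_k,\qquad \mathbf F_{k+1}-\mathbf F_k=F_{N+k}-F_k.
$$

Fix $k$ and let $n\to\infty$. By (10), the quantities $r_k$, $r_{N+k}$, $F_k-F_0$ and $F_{N+k}-F_N$ tend to $0$. Hence $\mathbf r_k\to1$ and $\mathbf F_k-\mathbf F_0\to\gamma k$. Lemmas 6 and 5 then produce a stalled orbit of a $\sigma$-problem, which contradicts $\sigma<\sigma^*$. ∎

Because of the term $r_N$, inequality (16) does not by itself exclude exponential growth. We exclude it next.

**Proposition 8.** *Every orbit of a $\sigma$-problem satisfies $R_N\le CNr_0$ for $N\ge1$.*

*Proof. Step 1: an alternative.* By convexity,

$$
F_0-F_N\le\|p_0\|\,\|u_N-u_0\|\le\Big(Nr_0\sum_{k=1}^N\|\xi_k\|^2\Big)^{1/2}\le\sqrt{Nr_0(R_N+r_N)}.\tag{17}
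$$

Insert this in (16) and use Young's inequality. With $Q=3M^2$, we obtain $R_N\le Q(Nr_0+r_N)$. Therefore $X_N=R_N-Q(N+Q)r_0$ satisfies

$$
X_N\le Q(r_N-Qr_0)=Q(X_{N+1}-X_N).
$$

If some $X_N$ is positive, then $X_k$, and with it $r_k\ge X_k/Q$, grows at least like $(1+1/Q)^k$. Consequently,

$$
\limsup_{k\to\infty}r_k^{1/k}<1+\frac1Q\quad\Longrightarrow\quad R_N\le Q(N+Q)r_0\ \text{ for all }N\ge1.\tag{18}
$$

Call $s\in(0,\sigma]$ *good* if every orbit of every $s$-problem satisfies the conclusion of (18). It suffices to show that $\sigma$ is good.

*Step 2: small values are good.* Let $s\le\min\{\sigma,1-|\beta|\}$. Sum (12), with $t=1$ and $s$ in place of $\sigma$, to get

$$
\frac{1-|\beta|}2\sum_{k=1}^N\|\xi_k\|^2\le F_0-F_N+r_0.
$$

By (17), the sum on the left is $O(N)$. By (11), $r_N=O(N)$. Thus (18) applies.

*Step 3: continuation.* Fix an integer $J\ge1$ so large that $A=Q(J+1+Q)$ satisfies $2+8A<(1+1/Q)^J$. We shall find $t\in[\frac12,1)$, independent of $s\le\sigma$, such that $s$ is good whenever $ts$ is good. Since $t^n\sigma$ is good for large $n$, this will finish the proof.

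Suppose that $ts$ is good, and take an orbit of an $s$-problem $(\phi,f)$. The pair $(t\phi,tf)$ is a $ts$-problem. Write its orbit from $(u_0,\xi_0,tg_0)$ as $(u_k',\xi_k',tg_k')$. Then $g_k'\in\partial\phi(u_k')$. With $p_k'=\theta g_k'+\nabla f(u_k')$, we have

$$
\sum_{k=0}^J\big(\|\xi_k'\|^2+t^2\|p_k'\|^2\big)\le Ar_0.
$$

The sequence $(u_k',\xi_k',g_k')$ satisfies (7) for $(\phi,f)$, with the error

$$
e_k=(1-1/t)(\xi_{k+1}'-\beta\xi_k')
$$

added to $w_k$. For $k<J$, we have $\|e_k\|\le4(1-t)\sqrt{Ar_0}$.

Let $\Delta_k=\|u_k-u_k'\|+\|\xi_k-\xi_k'\|+\|g_k-g_k'\|$. Both $\operatorname{prox}_\phi$ and $I-\operatorname{prox}_\phi$ are nonexpansive, so

$$
\Delta_0=0,\qquad \Delta_{k+1}\le C(\Delta_k+\|e_k\|).
$$

We can therefore choose $t$, depending only on $J,A,\beta,\rho,\sigma$, so that $\|\xi_J-\xi_J'\|^2+\|p_J-p_J'\|^2\le r_0$. It follows that $r_J\le(2+8A)r_0$.

The same bound applies to every tail of the orbit. With (10), it gives $\limsup r_k^{1/k}\le(2+8A)^{1/J}<1+1/Q$. By (18), $s$ is good. ∎

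**Proposition 9.** *Every orbit of a $\sigma$-problem satisfies*

$$
F_N+c\sum_{k=n}^Nr_k\le F_n+Cr_n\qquad(0\le n\le N).\tag{19}
$$

*Proof.* We may assume that $n=0$ and $N\ge1$. Proposition 8, applied to the tail starting at $k<N$, gives $r_N\le C(N-k+1)r_k$. Hence

$$
r_N\sum_{j=2}^{N+1}\frac1j\le CR_N.
$$

So there is $N_0$, depending only on $(\beta,\rho,\sigma)$, such that $(M+1)r_N\le R_N/(2M)$ for $N\ge N_0$. For $N<N_0$, we have $r_N\le Cr_0$. In both cases, $(M+1)r_N\le R_N/(2M)+Cr_0$. Combining this with (16) gives (19). ∎

### 2.4. Proof of Theorem 1

Part B follows from Lemma 5, because the infimum in (15) is attained and a $\sigma^*$-problem is a $\sigma$-problem for every $\sigma\ge\sigma^*$. For part A, we work with orbits.

*The estimate (4).* Let $N\ge1$. We may assume that $F(q)<F_N$. Then (19) gives

$$
F(q)-F_0\le Cr_0,\qquad cR_N\le F_0-F(q)+Cr_0\le\|p_0\|\,\|u_0-q\|+Cr_0.
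$$

In view of (14), $R_N+V_0(q)\le C(\|u_0-q\|^2+r_0)$. Inequality (19) also gives $F_N\le F_k+Cr_k$ for $k<N$. Summing over $k$ and using (13), we obtain

$$
N(F_N-F(q))\le\sum_{k<N}(F_k-F(q))+CR_N\le V_0(q)+CR_N\le C\big(\|u_0-q\|^2+r_0\big).
$$

After the shift of index, this is (4), an estimate of the type known for the proximal point method [7].

It follows that $F_k\to\inf F$. By weak lower semicontinuity, every weak cluster point of $(u_k)$ lies in $\mathcal S$. In particular, $\|u_k\|\to\infty$ if $\mathcal S=\emptyset$.

*The rates (5).* Let $q\in\mathcal S$ and set $W_k=F_k-\min F+r_k$. By (19),

$$
W_m\le CW_n\quad(m\ge n),\qquad \sum_{k\ge n}r_k\le CW_n.\tag{20}
$$

By convexity, $W_n\le C(\|u_n-q\|^2+r_n)$. Moreover, $\|u_m-q\|^2\le C(V_m(q)+r_m)$. Summing (13) from $n$ on and using (14) and (20), we get

$$
\sum_{k\ge n}W_k+\sup_{m\ge n}\|u_m-q\|^2\le C\big(\|u_n-q\|^2+r_n\big).\tag{21}
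$$

Thus $(u_k)$ is bounded and $(W_k)$ is summable. As for summable monotone sequences [4], (20) now gives

$$
mW_m\le C\sum_{k\ge m/2}W_k\to0,\qquad \sum_k(k+1)r_k\le C\sum_nW_n<\infty.\tag{22}
$$

This proves (5).

*Weak convergence.* Case i) is clear. For the other cases, note that $V_k(q)$ converges for every $q\in\mathcal S$, by (13) and the summability of $(r_k)$. Since $\xi_k\to0$ and $(u_k)$ is bounded,

$$
\lim_{k\to\infty}\Big(\tfrac{1-\beta}2\|u_k-q\|^2+B_k(q)\Big)\quad\text{exists for every }q\in\mathcal S.\tag{23}
$$

In case iv), convexity of $f$ gives $0\le\theta B_k(q)\le\|p_k\|\,\|u_k-q\|\to0$. So $\|u_k-q\|$ converges for every $q\in\mathcal S$, and Opial's lemma [13] applies.

In cases ii) and iii), let $q$ and $q'$ be weak cluster points of $(u_k)$. Subtracting the two instances of (23) shows that $\langle(1-\beta)u_k+g_k,q-q'\rangle$ converges.

Along a subsequence with $u_k\rightharpoonup q$, the vectors $g_k$ converge weakly to some $g\in\partial\phi(q)$. Indeed, $g=\nabla\phi(q)$ in case ii). In case iii), $p_k\to0$ gives $g=-\theta^{-1}\nabla f(q)$, which lies in $\partial\phi(q)$ because $q\in\mathcal S$. Define $g'\in\partial\phi(q')$ in the same way. Then

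$$
(1-\beta)\|q-q'\|^2+\langle g-g',q-q'\rangle=0,
$$

and monotonicity gives $q=q'$. ∎

## 3. Estimates for the threshold

By (15), we have to exclude stalled orbits for $\sigma<\sigma_-$ and to construct them for $\sigma\ge\sigma_+$.

### 3.1. The lower bound

**Proposition 10.** *If a $\sigma$-problem has a stalled orbit, then $\sigma\ge\sigma_-(\beta)$.*

*Proof.* Let $\mathbb E$ denote the limit of Cesàro means in $k$ along a fixed free ultrafilter. On bounded sequences, it is linear, positive and shift-invariant. For $j\in\mathbb Z$, set

$$
x_j=\mathbb E\langle\xi_k,\xi_{k+j}\rangle,\qquad D_j=\mathbb E\,B_k(u_{k+j})\ge0,\qquad \pi_j=-\mathbb E\langle p_k,\xi_{k+1+j}\rangle.
$$

These sequences are bounded in $k$, by (10) and $B_k(u_l)\le\langle g_l-g_k,u_l-u_k\rangle$. We have $x_{-j}=x_j$ and $D_0=0$. By (11), $x_0>0$, and we rescale so that $x_0=1$.

The identity

$$
\langle\eta_k,\xi_l\rangle=B_{k-1}(u_l)-B_{k-1}(u_{l-1})-B_k(u_l)+B_k(u_{l-1})
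$$

and (8) give

$$
\mathbb E\langle\eta_k,\xi_{k+j}\rangle=D_{j+1}-2D_j+D_{j-1},\qquad
\pi_j=x_j-\beta x_{j+1}+D_{j+1}-2D_j+D_{j-1}.\tag{24}
$$

**Case $\beta\le1/19$.** Put $e=1+x_1\ge0$ and $h_k=\frac18(\xi_{k+1}+\xi_{k+2})$. Bound $f(u_{k+1}-h_k)$ from above by its expansion at $u_k$, and from below by its expansion at $u_{k+1}$. Since $F_{k+1}=F_k$, this gives

$$
0\le\langle p_k,\xi_{k+1}\rangle+\theta B_k(u_{k+1})+\langle p_{k+1}-p_k-\theta\eta_{k+1},h_k\rangle+\tfrac\sigma2\big(\|\xi_{k+1}-h_k\|^2+\|h_k\|^2\big).
$$

Apply $8\,\mathbb E$ and use (24):

$$
8\pi_0+\pi_{-1}-\pi_1\le\theta(9D_1-D_{-1}-D_2)+\sigma\big(4-\tfrac34e\big).
$$

On the other hand, (9) with $x=u_{k+2}$ gives $\pi_0+\pi_1\le\theta D_2+\sigma e$. Adding the two inequalities and using (24) again, we obtain

$$
8(1+\beta)+(1-9\beta)e+9\rho D_1+(7+\theta)D_{-1}+D_{-2}\le\sigma\big(4+\tfrac14e\big).
$$

For $\beta\le1/19$, we have $1-9\beta\ge(1+\beta)/2$. The left-hand side is then at least $2(1+\beta)(4+\frac14e)$, so $\sigma\ge2(1+\beta)$.

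**An inequality for the remaining cases.** Let $m_0,m_1,m_2\ge0$ have sum $1$ and satisfy

$$
m_1\ge2m_2,\qquad m_0-2m_1+\rho m_2\ge0.\tag{25}
$$

Put $z_k=m_0u_{k+1}+m_1u_k+m_2u_{k-1}$, so that $z_k-u_k=m_0\xi_{k+1}-m_2\xi_k$. Bound $F(z_k)$ from below by the subgradient inequality at $u_{k+1}$. Bound it from above by (9) and the convexity of $B_k$. As $F_{k+1}=F_k$,

$$
\langle p_{k+1},z_k-u_{k+1}\rangle\le\langle p_k,z_k-u_k\rangle+\theta\big(m_0B_k(u_{k+1})+m_2B_k(u_{k-1})\big)+\tfrac\sigma2\|z_k-u_k\|^2.
$$

With $t=m_0-m_2$ and $d=1-x_1$, averaging gives

$$
m_0\pi_0+m_1\pi_{-1}+m_2\pi_{-2}-\theta(m_0D_1+m_2D_{-1})\le\tfrac\sigma2t^2+\sigma m_0m_2d.
$$

By (24), the terms on the left that involve the $D_j$ add up to

$$
\rho m_0D_1+(m_0-2m_1+\rho m_2)D_{-1}+(m_1-2m_2)D_{-2}+m_2D_{-3},
$$

which is nonnegative by (25). Moreover, $\mathbb E\|\xi_{k+1}+\xi_{k-1}-2x_1\xi_k\|^2\ge0$ gives $x_2\ge2x_1^2-1=1-4d+2d^2$. We conclude that

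$$
1-\beta-\tfrac\sigma2t^2-\Gamma d+2m_2d^2\le0,\qquad
\Gamma=1-(1+\beta)t+\big(2(1-\beta)+\sigma m_0\big)m_2.\tag{26}
$$

**Case $1/19<\beta\le1/2$.** Take $m_2=0$ and $m_0=t=1/(1+\beta)$. Then (25) holds and $\Gamma=0$. So (26) gives $\sigma\ge2(1-\beta)(1+\beta)^2$.

**Case $\beta>1/2$.** Let $\varepsilon=1-\beta\in(0,\frac12)$, and take

$$
t=\frac12+\frac\varepsilon3,\qquad m_2=\frac{1-2\varepsilon}{11},\qquad m_0=t+m_2=\frac{39+10\varepsilon}{66}.
$$

Then $m_1-2m_2=\frac3{22}+\frac{13}{33}\varepsilon>0$ and $m_0-2m_1+\rho m_2=(\rho-\frac12)m_2>0$, since $\rho>\beta$. So (25) holds. Also, $\Gamma=m_2(\varepsilon/6+\sigma m_0)$.

Suppose that $\sigma<\sigma_-=24\varepsilon/(3+5\varepsilon)$. Then $\sigma m_0\le52\varepsilon/11$. Since $(\frac16+\frac{52}{11})^2<24$,

$$
\Gamma d-2m_2d^2\le\frac{\Gamma^2}{8m_2}\le3m_2\varepsilon^2.
$$

The left-hand side of (26) is therefore at least

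$$
\varepsilon-\frac{\varepsilon(3+2\varepsilon)^2}{3(3+5\varepsilon)}-\frac{3\varepsilon^2(1-2\varepsilon)}{11}
=\frac{\varepsilon^2(6-35\varepsilon+90\varepsilon^2)}{33(3+5\varepsilon)}>0.
$$

This is a contradiction. ∎

### 3.2. Periodic orbits

We use the interpolation theorem of [18]. Given finitely many triples $(u_i,h_i,f_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, there is a convex function $f$ with $\sigma$-Lipschitz gradient such that $f(u_i)=f_i$ and $\nabla f(u_i)=h_i$ if and only if

$$
f_j\ge f_i+\langle h_i,u_j-u_i\rangle+\tfrac1{2\sigma}\|h_j-h_i\|^2\qquad\text{for all }i,j.
$$

Identify $\mathbb R^2$ with $\mathbb C$, and let $\zeta=e^{2\pi\mathrm i/K}$ and $G\in\mathbb C$. For the data $(\zeta^k,G\zeta^k,0)$, these inequalities reduce to $\operatorname{Re}G-\operatorname{Im}G\cot(j\pi/K)\ge|G|^2/\sigma$ for $1\le j<K$. Equivalently,

$$
\operatorname{Re}G-|\operatorname{Im}G|\cot(\pi/K)\ge|G|^2/\sigma.\tag{27}
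$$

The next statement is the construction of [6], without strong convexity.

**Proposition 11.** *If $c_K<\beta$ and $\sigma\ge\sigma_K(\beta)$, then some $\sigma$-problem on $\mathbb R^2$, with $\phi=0$ and $f$ convex, has a stalled orbit of period $K$.*

*Proof.* The sequence $u_k=\zeta^k$, $g_k=0$ satisfies (7) if $\nabla f(\zeta^k)=G\zeta^k$ with $G=(1-\zeta)(1-\beta\bar\zeta)$. The left-hand side of (27) is then

$$
(1+\beta)(1-c_K)-(1-\beta)(1+c_K)=2(\beta-c_K),
$$

and $|G|^2=2(1-c_K)(1+\beta^2-2\beta c_K)$. So (27) is the condition $\sigma\ge\sigma_K(\beta)$. The resulting orbit has $F_k=0$ and constant $r_k>0$. ∎

### 3.3. Proof of Theorem 2

Propositions 10 and 11 give $\sigma_-\le\sigma^*\le\sigma_+$. With Lemma 5, they also give the last assertion of the theorem. It remains to compare $\sigma_+$ with $\sigma_-$.

Since $\sigma_2=2(1+\beta)$, the two bounds coincide for $\beta\le1/19$. For $1/19<\beta\le2/5$, we have $\sigma_2/\sigma_-=1/(1-\beta^2)<5/4$. For $2/5\le\beta\le1/2$,

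$$
\sigma_3=\frac{3(1+\beta+\beta^2)}{1+2\beta}\le\frac{21}8\qquad\text{and}\qquad\sigma_-\ge\frac94,
$$

so the ratio is at most $7/6$.

Now let $\varepsilon=1-\beta<1/2$ and $y=(1-c_K)/\varepsilon$. For $y>1$,

$$
\frac{\sigma_K}{\varepsilon}=\frac{y\,\big(2y-(2y-1)\varepsilon\big)}{y-1}.\tag{28}
$$

Choose the largest $K$ with $y\ge1.7$. Then $K\ge4$. Since

$$
\frac{1-c_K}{1-c_{K+1}}\le\Big(\frac{K+1}K\Big)^2\le\frac{25}{16},
$$

we have $y\le2.7$. The inequality of arithmetic and geometric means gives

$$
\big(2y-(2y-1)\varepsilon\big)(3+5\varepsilon)\le\frac{(16y-3)^2}{20(2y-1)}.
$$

Hence $\sigma_K\le\frac54\sigma_-$ provided that

$$
y(16y-3)^2-600(2y-1)(y-1)=256y^3-1296y^2+1809y-600\le0.
$$

This cubic is convex on $[1.7,2.7]$ and negative at both endpoints, which proves the bound.

Finally, as $\varepsilon\to0$ we can choose $K$ so that $y\to2$. Then $\sigma_K/\varepsilon\to8$ by (28), and $\sigma_-/\varepsilon\to8$ by (3). ∎

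### 3.4. A constraint can destroy convergence

For $0\le\beta\le(\sqrt{13}-3)/2\approx0.303$ and $\sigma<2(1+\beta)$, the heavy ball method converges on every smooth strongly convex function [15]. This is false for (IFB).

**Proposition 12.** *Let $\beta=3/10$ and $3\sqrt3/2<\sigma<13/5=2(1+\beta)$. If $\rho$ is close enough to $1$, then some $\sigma$-problem on $\mathbb R^2$ has a stalled orbit of period $3$, with $f$ strongly convex and $\phi$ the indicator function of a triangle.*

*Proof.* Let $\zeta=e^{2\pi\mathrm i/3}$, and let $\phi$ be the indicator function of the triangle with vertices $1,\zeta,\zeta^2$. Put $\beta'=(\sqrt3-1)/2$ and $\nu=\beta'-\beta>0$. The vector $g_k=-\nu\zeta^{k-1}$ is normal to the triangle at $u_k=\zeta^k$. Relation (7) holds if $\nabla f(\zeta^k)=G\zeta^k$, where

$$
G=(1-\zeta)(1-\beta'\bar\zeta)+\nu\theta\bar\zeta.
$$

Since $\sigma_3(\beta')=3\sqrt3/2<\sigma$, inequality (27) is strict for $\theta=0$. It therefore holds with $(G-\mu,\sigma-\mu)$ in place of $(G,\sigma)$, for small $\theta>0$ and $\mu>0$. Adding $\frac\mu2|\cdot|^2$ to the resulting interpolant gives $f$. ∎

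## 4. Further convergence properties

### 4.1. Strong convergence

The following result needs none of the conditions i)–iv).

**Corollary 13.** *Let Hypothesis* **H** *hold, with $\sigma<\sigma^*$ and $\mathcal S\ne\emptyset$. If $\liminf\operatorname{dist}(u_k,\mathcal S)=0$, then $(u_k)$ converges strongly to a point of $\mathcal S$.*

*This happens, in particular, if there is $\gamma\ge2$ such that, on each bounded set, $\Theta-\min\Theta\ge\mu\operatorname{dist}(\cdot,\mathcal S)^\gamma$ for some $\mu>0$. In that case, $\Theta(u_k)-\min\Theta$ tends to $0$ geometrically if $\gamma=2$, and is $O(k^{-\gamma/(\gamma-2)})$ if $\gamma>2$.*

*Proof.* In (21), take for $q$ the projection of $u_n$ onto $\mathcal S$. Then

$$
\sup_{m\ge n}\|u_m-u_n\|^2\le C\big(\operatorname{dist}(u_n,\mathcal S)^2+r_n\big).
$$

So $(u_k)$ is a Cauchy sequence, and its limit lies in $\mathcal S$.

Under the growth condition, $\operatorname{dist}(u_k,\mathcal S)\to0$, and (21) shows that $T_n=\sum_{k\ge n}W_k$ is $O(W_n^{2/\gamma})$. Hence $T_n-T_{n+1}\ge\kappa T_n^{\gamma/2}$ for some $\kappa>0$. We finish by the usual argument for this recursion [1]. If $\gamma=2$, then $T_n$ decays geometrically. If $\gamma>2$, then

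$$
T_{n+1}^{1-\gamma/2}-T_n^{1-\gamma/2}\ge\kappa(\gamma/2-1)
$$

as long as $T_{n+1}>0$, so $T_n=O(n^{-2/(\gamma-2)})$. The first inequality in (22) gives the rate for $W_n$. ∎

### 4.2. Optimality of the rate

**Proposition 14.** *Fix the parameters, and let $(\delta_k)$ be a positive sequence tending to $0$. There are a convex quadratic $\Psi$ on $\ell^2$ satisfying $\mathbf H_\Psi$ and an initial point such that, with $\Phi=0$, we have $\mathcal S=\{0\}$ and*

$$
\limsup_{k\to\infty}\frac{k\,(\Theta(u_k)-\min\Theta)}{\delta_k}=+\infty.
$$

*Proof.* Choose increasing integers $k_j\ge2$, and set $t_j=1-1/k_j$ and $\mu_j=(1-t_j)(1-\beta/t_j)$. Take the $k_j$ so large that $\delta_{k_j}\le8^{-j}$ and $(1-\beta)/(2k_j)\le\mu_j\le\sigma$.

For $f(x)=\frac12\sum_j\mu_jx_j^2$, the sequence $u_k=(2^{-j}t_j^k)_j$ satisfies (7) with $g_k=0$. Since $t_j^{k_j}\ge1/4$, we have $k_jF_{k_j}\ge(1-\beta)4^{-j}/64$. Dividing by $\delta_{k_j}$ proves the claim. ∎

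## 5. Conclusion

For the problems covered by Hypothesis **H**, the behavior of (IFB) is governed by one threshold. Below it, the values always tend to the infimum, and they do so at the optimal rate $o(1/k)$ when minimizers exist. From the threshold on, even convergence to the infimum can fail.

Three points are not settled here:

1. For $\beta>1/19$, the threshold is characterized by (15), but we have only computed it within a factor $5/4$.
2. The constant in (4) comes from a compactness argument and is not explicit.
3. For $\sigma^*\le\sigma<\sigma_+$, the counterexample in Theorem 1.B may be infinite-dimensional and may have no minimizer. We do not know whether a finite-dimensional one always exists.
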